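# Rank-Based Inference for a Joint Accelerated Failure Time Model with Informatively Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study interval-censored data whose examination times are associated with the failure time. The covariates act linearly on the log failure time and on the log examination times, and they are independent of the errors. The joint law of the failure error and the whole examination schedule is unspecified. We propose a rank estimator that needs no exact observations and no tuning parameter. It is root-$n$ consistent and asymptotically normal under second-moment conditions and an overlap condition, provided that one continuous covariate acts differently on failures and on examinations. For a broad class of covariate laws, the overlap condition is also necessary for identification. The estimator uses the dates of earlier negative examinations, which are usually discarded. For Poisson examinations and covariate effects that are small relative to the follow-up window, we show that the coefficient is not identified without these dates. For a two-arm trial in which treatment does not alter the schedule, we give a confidence set that is valid in finite samples. Under regularity conditions its diameter has order $n^{-1/3}$, and this order cannot be improved.

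*Key words and phrases:* Accelerated failure time, Dependent censoring, Identification, Interval-censoring, Maximum rank correlation, Randomization test.

## 1. Introduction

When a disease is detected only at clinical examinations, its onset is known to lie between the last negative examination and the first positive one. We call this pair of dates the *bracket*. If some failure times are also recorded exactly, the data are partly interval-censored (PIC). The accelerated failure time (AFT) model has been fitted to such data by Tian and Cai (2006), Gao, Zeng and Lin (2017) and Groeneboom and Hendrickx (2018), among others. Choi, Choi and Bandyopadhyay (2025) proposed a Gehan-type method that compares brackets in pairs and so avoids estimating the error distribution.

All of these methods assume that the examinations are independent of the failure time given the covariates. This is often doubtful, because frail patients may be seen more often, miss more appointments or leave the study sooner. Choi et al. (2025) allow the size of a clinical center to be related to prognosis, and it is natural to ask whether the number and timing of examinations can be given the same freedom.

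Let $T$ be the failure time and $X$ a $p$-vector of covariates. Let $W_1<\cdots<W_K$, with $1\le K<\infty$, be the log times of the examinations that the subject would attend if all results were negative. We assume that

$$
\log T=\beta'X+\varepsilon,\qquad W_k=\gamma'X+\eta_k,\qquad \xi=(\varepsilon,K,\eta_1,\ldots,\eta_K)\ \text{is independent of } X. \tag{1.1}
$$

The law $Q$ of $\xi$ is arbitrary. The number of examinations, their spacing and the point of dropout may therefore depend on $\varepsilon$ in any way. When $\gamma=0$, the covariates do not affect the schedule.

Existing methods for informative interval-censoring model the dependence. Some use latent frailties (Zhang et al., 2007; Wang, Zhao and Sun, 2016; Lou, Sun and Wang, n.d.), and others use a copula (Ma, Hu and Sun, 2015). For panel counts, Chiou et al. (2018) leave the examination process unspecified but let the dependence pass through a multiplicative frailty. With right-censored data and no model for the censoring, Willems, Beyhum and Van Keilegom (2025) obtain bounds on the coefficients. Model (1.1) is the interval-censored counterpart of the joint AFT models of Lin, Robins and Wei (1996), Peng and Fine (2006) and Lee and Lewbel (2013), whose arguments use exactly observed event times. To our knowledge, neither point identification nor a root-$n$ estimator has been established under (1.1).

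We obtain both when one covariate is continuous and an overlap condition holds (Theorem 1). We then show that the overlap condition is necessary for a broad class of covariate laws (Theorem 2), and that brackets alone can fail to identify $\beta$ even when it holds (Theorem 3). Under support conditions, identification extends to an unknown monotone effect of the covariates on the examination times (Theorem 4). For a randomized binary treatment with $\gamma=0$, we construct a confidence set that is valid in finite samples and, under regularity conditions, has a diameter of optimal order (Theorem 5).

Our criterion belongs to the maximum rank correlation family of Han (1987) and Sherman (1993). If all subjects shared two fixed examination times, it would have the form that Chen (2002) used to estimate a transformation function. The new point is that the thresholds may be random, dependent on the error and only partly observed.

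Section 2 explains the idea with an example. Section 3 presents the estimator and its theory, and Section 4 treats two-arm trials. Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Motivation

Suppose that a treatment doubles the failure time and leaves the schedule unchanged. Consider a patient with consecutive examinations at weeks 8 and 16. She would be event-free at week 16 under treatment exactly when she would be event-free at week 8 under control. This is true whatever her prognosis, and whatever the reason for her schedule.

Now count the control patients who *enter* a gap from week 8 to week 16 event-free, and the treated patients who *leave* such a gap event-free. Both counts are observable, because a patient who is negative at week 8 goes on to her next examination. If the arms have equal size, the two counts have the same expectation.

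The same holds for every gap whose endpoints have ratio 2. For a smaller ratio the treated count is at least as large in expectation, and for a larger ratio it is at most as large. The time ratio is thus the gap ratio at which the two counts cross.

The bracket does not retain these counts. A treated patient who is negative at weeks 8, 16 and 24 and positive at week 32 is filed under $(24,32]$, and her passage from week 8 to week 16 is lost. Under independent examinations this omission leaves the likelihood for $\beta$ unchanged. Under (1.1) it can destroy identification.

## 3. Proposed Methods

### 3.1 Rank regression with examination histories

Put $\delta_k=I(\log T>W_k)$. Examinations stop at the first positive result. The record $O$ of a subject therefore consists of $X$, the pair $(W_1,\delta_1)$, and the pair $(W_k,\delta_k)$ for each $2\le k\le K$ with $\delta_{k-1}=1$. We observe independent copies $O_1,\ldots,O_n$.

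An exact failure time, when available, is used only to read off the $\delta_k$. The rule that decides which failures are recorded exactly is therefore unrestricted. For such a subject we do need to know whether and when the next examination would have taken place, as is the case when appointments are booked ahead and kept.

Write $g_k=W_k-W_{k-1}=\eta_k-\eta_{k-1}$ for the $k$th gap, and let $\sum_k$ denote summation over $2\le k\le K$. For $t\in\mathbb R^p$, define

$$
h_t(O_i,O_j)=\sum_k\delta_{jk}\,I\{t'(X_j-X_i)\ge g_{jk}\}-\sum_k\delta_{i,k-1}\,I\{t'(X_j-X_i)\ge g_{ik}\},
$$

$$
L_n(t)=\frac1{n(n-1)}\sum_{i\ne j}h_t(O_i,O_j). \tag{3.1}
$$

The first sum in $h_t$ runs over the gaps that subject $j$ leaves event-free, and the second over those that subject $i$ enters event-free. Only recorded gaps contribute.

Let $\hat\theta$ maximize $L_n$ over $\mathbb R^p$. The maximum is attained because $L_n$ takes finitely many values. Let $\hat\gamma$ be the least squares slope of $W_1$ on $X$, or the true $\gamma$ if that is known. Our estimator is

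$$
\hat\beta=\hat\theta+\hat\gamma .
$$

The inequality $t'(X_j-X_i)\ge g_k$ can be written as $\eta_k-t'X_j\le\eta_{k-1}-t'X_i$. This is the comparison of a right residual endpoint with a left one that Choi et al. (2025) use. Here, however, both endpoints come from one subject's schedule, and the other subject supplies only a covariate value.

To see why this works, put

$$
\theta=\beta-\gamma,\qquad Z=\theta'X,\qquad s_k=\eta_k-\varepsilon .
$$

Then $\delta_k=I(Z>s_k)$ and $g_k=s_k-s_{k-1}$, and the thresholds $s_k$ are independent of $X$. Let $L(t)=EL_n(t)$.

**Lemma 1.** *Assume (1.1) and $E\sum_k\delta_{k-1}<\infty$. With $X_1$, $X_2$ and $\xi$ independent,*

$$
L(\theta)-L(t)=E\sum_k\big|I(Z_2>s_k)-I(Z_1>s_{k-1})\big|\;\big|I\{t'(X_2-X_1)\ge g_k\}-I(Z_2-Z_1\ge g_k)\big|. \tag{3.2}
$$

*Hence $L$ is maximal at $\theta$ and nonincreasing along every ray that starts at $\theta$.*

### 3.2 Asymptotic properties

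Let $\tilde X$ denote $X$ without its first coordinate. We use the following conditions.

**(C1)** $E(\|X\|^2+K^2+\eta_1^2+\eta_K^2)<\infty$, and $\Sigma=\operatorname{Var}(X)$ is nonsingular.

**(C2)** The first coordinate $\theta_1$ of $\theta$ is nonzero. Given $\tilde X$, the index $Z$ has a density $p(z\mid\tilde X)$ that is bounded by a constant. With probability one, $p(\cdot\mid\tilde X)$ is continuous at $s_1,\ldots,s_K$.

Let $\rho(z)=Ep(z\mid\tilde X)$ be the density of $Z$. When $\rho(z)>0$, Bayes' formula defines the law $P_z$ of $X$ given $Z=z$, and we denote its mean by $\mu(z)$. Let $\mathcal Z$ be the set of $z$ for which $\rho(z)>0$ and no nonzero linear combination of $\tilde X$ is constant under $P_z$. For $p=1$, this is simply $\{\rho>0\}$.

**(C3)** With positive probability, two consecutive thresholds $s_{k-1}$ and $s_k$ both lie in $\mathcal Z$.

Condition (C2) asks for one continuous covariate that acts differently on failures and on examinations. The other covariates may be discrete. Condition (C3) is the overlap condition. It says that, for some subjects, a change of covariates could move the failure across a whole gap.

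For example, let $X$ consist of a normal variable and an independent Bernoulli variable, with $\theta_1\neq0$. Then (C2) holds for every $Q$, we have $\mathcal Z=\mathbb R$, and (C3) reduces to $P(K\ge2)>0$. Nothing at all is then required of $\varepsilon$ or of its dependence on the schedule.

Define $\zeta(x,z)=\rho(z)\{x-\mu(z)\}$, taken to be zero when $\rho(z)=0$, and let

$$
\varphi=\sum_k\{\delta_k\,\zeta(X,Z-g_k)+\delta_{k-1}\,\zeta(X,Z+g_k)\},\qquad \psi=\varphi-E(\varphi\mid X),
$$

$$
A=E\sum_k\rho(s_{k-1})\rho(s_k)\iint(x^*-x)(x^*-x)'\,P_{s_{k-1}}(dx)\,P_{s_k}(dx^*).
$$

Let $\omega=\Sigma^{-1}(X-EX)(\eta_1-E\eta_1)$ if $\gamma$ is estimated, and $\omega=0$ if it is known.

**Theorem 1.** *Under (1.1) and (C1)–(C3), $\beta$ is identified, $A$ is positive definite, and*

$$
n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n(A^{-1}\psi_i+\omega_i)+o_P(1).
$$

*The limit distribution is normal with mean zero and covariance matrix $\Gamma=\operatorname{Var}(A^{-1}\psi+\omega)$.*

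**Theorem 2.** *Assume (1.1) and (C2), and suppose that $\mathcal Z$ is an interval with $P(Z\in\mathcal Z)=1$. If (C3) fails, then for every $\lambda\in(0,1)$ there is a law $Q_\lambda$ such that $(\gamma+\lambda\theta,\gamma,Q_\lambda)$ and $(\beta,\gamma,Q)$ give the same distribution of $O$. This remains true if the entire schedule is disclosed.*

The assumption on $\mathcal Z$ holds in the example above, and also when $X$ is uniform on an open box. For such covariate laws, under (C1) and (C2), the two theorems leave no intermediate case. Whenever the records identify $\beta$, the rank estimator is root-$n$ consistent.

The next theorem concerns data in the usual PIC format, which consists of $X$ and either the exact failure time or the bracket.

**Theorem 3.** *Let $\gamma=0$ and $\beta\ne0$, and suppose that:*

1. *the $W_k$ are independent of $\varepsilon$ and form a Poisson process on $[0,\tau]$ with positive continuous intensity, conditioned to be nonempty;*
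2. *$\varepsilon$ has a positive, continuously differentiable density;*
3. *$\beta'X$ takes values in an interval of length less than $\tau/4$;*
4. *a failure with $\log T\in[0,\tau]$ is recorded exactly with a fixed probability $\pi\in[0,1)$, and in all other cases only the bracket is recorded.*

*Then, for every $\lambda$ close enough to 1, there are a law $Q_\lambda$ and a rule for recording exact times under which $(\lambda\beta,0,Q_\lambda)$ gives the same distribution of the PIC data. If $\pi=0$, no exact times are recorded under either law.*

Thus no estimator based on the PIC format is consistent throughout (1.1). This applies to Gehan, log-rank, Buckley–James and likelihood estimators alike. In the same setting, (C3) holds as soon as $\mathcal Z$ has an interior point. Under (C1) and (C2), adding the earlier negative examinations then turns an unidentified parameter into one that is estimable at the root-$n$ rate.

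### 3.3 Variance estimation

We use numerical derivatives, as in Sherman (1993). Let $c_n=n^{-1/5}$, and let $e_1,\ldots,e_p$ be the coordinate vectors.

*Step 1.* Form the matrix $\hat A$ with entries

$$
\hat A_{lr}=-c_n^{-2}\{L_n(\hat\theta+c_ne_l+c_ne_r)-L_n(\hat\theta+c_ne_l)-L_n(\hat\theta+c_ne_r)+L_n(\hat\theta)\}.
$$

*Step 2.* Put $\hat h_i(t)=(n-1)^{-1}\sum_{j\ne i}\{h_t(O_i,O_j)+h_t(O_j,O_i)\}$. Let $\hat\psi_i$ have coordinates $\{\hat h_i(\hat\theta+c_ne_l)-\hat h_i(\hat\theta)\}/c_n$.

*Step 3.* Let $\hat\omega_i$ be $\hat\Sigma^{-1}(X_i-\bar X)$ times the least squares residual of $W_{i1}$, or zero if $\gamma$ is known. Let $\hat\Gamma$ be the sample covariance matrix of the vectors $\hat A^{-1}\hat\psi_i+\hat\omega_i$.

**Proposition 1.** *Under the conditions of Theorem 1, $\hat\Gamma\to\Gamma$ in probability.*

### 3.4 Extension to clustered data

Suppose that we observe $n$ independent and identically distributed clusters, of which the $i$th has $m_i$ members. In (3.1), replace $h_t(O_i,O_j)$ by its average over the $m_im_j$ pairs drawn from clusters $i$ and $j$. In the least squares step, give each member the weight $1/m_i$.

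**Corollary 1.** *Suppose that a member chosen uniformly from a cluster satisfies (1.1) and (C1)–(C3). Then Theorem 1 holds with $A^{-1}\psi+\omega$ replaced by its cluster average.*

The cluster size, the errors and the schedules within a cluster may thus be dependent in any way.

### 3.5 Extension to general covariate effects on the examinations

Identification does not require a linear effect of $X$ on the examination times. Replace the second equation in (1.1) by

$$
W_k=\kappa(\eta_k,X),\qquad 0<\eta_1<\eta_2<\cdots<1,\qquad \eta_1\sim\text{Uniform}(0,1), \tag{3.3}
$$

where $\kappa$ is unknown, continuous and strictly increasing in its first argument. The normalization means that the first examination time has a continuous law whose support covers the later ones. We also let the study end at a known log time $\tau\le\infty$, after which nothing is recorded. Here $K$ may be infinite, provided that the expected number of recorded examinations is finite.

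Model (3.3) contains Poisson examinations whose intensity is a frailty times an unknown positive continuous function of time and covariates. The frailty may be related to $\varepsilon$ in any way. The first examination is never preempted by the failure, so it reveals $\kappa$, in the manner of the control variable of Imbens and Newey (2009).

Call a pair $(x,x^*)$ of points in the support of $X$ *tied* if, for some $k\ge2$, the support of $(\varepsilon,\eta_{k-1},\eta_k)$ on $\{K\ge k\}$ has an interior point $(e,a,a^*)$ with

$$
\beta'x+e=\kappa(a,x),\qquad \beta'x^*+e=\kappa(a^*,x^*),\qquad \max\{\kappa(a^*,x),\kappa(a^*,x^*)\}<\tau .
$$

Such a subject would fail at one examination with covariate $x$ and at the next one with covariate $x^*$.

**Theorem 4.** *In this model, $\beta$ is identified if the differences $x^*-x$ of the tied pairs span $\mathbb R^p$.*

Theorem 4 allows all covariates to be discrete.

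## 4. Application: Two-Arm Randomized Trials

Suppose that $n/2$ of $n$ patients are chosen at random for treatment, so that $X_i\in\{0,1\}$. Assume that treatment does not alter the schedule ($\gamma=0$), which is plausible in a blinded trial. Assume also that $|\beta|\le\bar\beta$ for a known $\bar\beta$. Condition (C2) now fails, but the argument of Section 2 leads to exact inference.

Put $b_n=n^{-1/3}$ and $I_r=(rb_n,(r+1)b_n]$ for integers $r$. Give patient $i$ the score

$$
S_i(r)=\begin{cases}\sum_k\{\delta_{ik}I(g_{ik}\in I_r)+\delta_{i,k-1}I(-g_{ik}\in I_r)\},&X_i=1,\\[3pt] \sum_k\{\delta_{i,k-1}I(g_{ik}\in I_r)+\delta_{ik}I(-g_{ik}\in I_r)\},&X_i=0,\end{cases}
$$

and let $G_r=\sum_i(2X_i-1)S_i(r)$. Let $p_r^+$ and $p_r^-$ be the upper- and lower-tail $p$-values of $G_r$ when the treatment labels are permuted and the scores are held fixed. Define $\mathcal C_n$ as the union of the sets $I_r\cap[-\bar\beta,\bar\beta]$ over all $r$ such that

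$$
\min(p^+_{r+l},\,p^-_{r-l})>\frac{\alpha}{6\,l^{3/2}}\qquad\text{for every integer }l\ge1. \tag{4.1}
$$

The following condition is used only to study the size of confidence sets.

**(C4)** The $\xi_i$ are independent and identically distributed, $K$ is bounded and $0<\beta<\bar\beta$. For $k<l$, the difference $W_l-W_k$ has a bounded sub-density on $\{K\ge l\}$. Given the schedule, $\varepsilon$ has a density whose Fisher information for location is bounded by a constant. For some $k$, the pair $(s_{k-1},g_k)$ has a sub-density on $\{K\ge k\}$ that is bounded away from zero near $(0,\beta)$.

**Theorem 5.** *Let $0<\alpha<1/3$.*

*(a) For every even $n$, every $|\beta|\le\bar\beta$ and all fixed values of $\xi_1,\ldots,\xi_n$, we have $P(\beta\in\mathcal C_n)\ge1-\alpha$.*

*(b) Under (C4), the diameter of $\mathcal C_n$ is $O_P(n^{-1/3})$.*

*(c) Fix $(\beta,Q)$ satisfying (C4). There is a $c>0$ such that any confidence set with coverage at least $1-\alpha$ for all coefficients in $[-\bar\beta,\bar\beta]$ and all laws of $\xi$ has, under $(\beta,Q)$, diameter at least $cn^{-1/3}$ with probability at least $1-3\alpha$. This holds even if the entire schedules are disclosed.*

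The case $\beta<0$ is symmetric. Part (c) applies at every law satisfying (C4), including laws under which the examinations happen to be independent of the failure time. It therefore measures the cost of not assuming independence. By Theorem 1, a continuous prognostic covariate that satisfies (1.1) and (C1)–(C3) restores the root-$n$ rate for the treatment effect.

## 5. Conclusions

In the joint AFT model, the regression coefficient can be estimated without modeling the dependence between the failure time and the examinations. The required information lies in the dates of the negative examinations, so these dates should be kept in the analysis data.

The results have limits. Model (1.1) lets the schedule depend on any trait that is independent of $X$, but it does not cover visits triggered by the failure itself. When $\gamma\ne0$, it requires the end of follow-up to move with the examinations. A fixed closing date is then covered only by Theorem 4, which gives identification but no rate. Theorem 1 is a pointwise result, and its normal approximation should be expected to deteriorate when the overlap in (C3) is slight.

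We do not claim that $\hat\beta$ is efficient, and we have not studied it numerically. The sample criterion is not concave, although Lemma 1 shows that its expectation is nonincreasing along rays from $\theta$. Efficient weighting of the gaps and root-$n$ estimation under (3.3) remain open.

## Supplementary Material

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The first sum in $h_t(O_1,O_2)$ depends only on $(X_1,X_2,\xi_2)$, and the second only on $(X_1,X_2,\xi_1)$. These triples have the same law, and both sums are integrable. Therefore

$$
L(t)=E\sum_k\sigma_k\,I\{t'(X_2-X_1)\ge g_k\},\qquad \sigma_k=I(Z_2>s_k)-I(Z_1>s_{k-1}).
$$

If $\sigma_k=1$, then $Z_2-Z_1>g_k$. If $\sigma_k=-1$, then $Z_2-Z_1<g_k$. This gives (3.2). As $t$ moves along a ray from $\theta$, each indicator changes at most once, so the right side of (3.2) is nondecreasing. ∎

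We use two published results. A class of functions is *Euclidean* if its $L_2$ covering numbers, at radius $\epsilon$ times the norm of its envelope, are bounded by a polynomial in $1/\epsilon$ uniformly over measures. Finite sums and differences of VC-subgraph classes have this property. Let $\mathbb P_n$ be the empirical measure, and put

$$
\bar h_t(o)=Eh_t(o,O)+Eh_t(O,o),\qquad m_t=\bar h_t-L(t),
$$

so that $Em_t=L(t)$.

**Fact 1** (Sherman, 1994, Corollaries 7 and 8, applied to the Hoeffding decomposition). Suppose that $\{h_t\}$ is Euclidean with a square-integrable envelope, and that $E|h_t-h_\theta|\to0$ as $t\to\theta$. Then $\sup_t|L_n(t)-L(t)|=O_P(n^{-1/2})$. Moreover, uniformly over $o_P(1)$ neighborhoods of $\theta$,

$$
L_n(t)-L_n(\theta)=\mathbb P_n(m_t-m_\theta)+o_P(n^{-1}).
$$

**Fact 2** (van der Vaart, 1998, Theorem 5.23). On a neighborhood of $\theta$, let $t\mapsto m_t(O)$ be Lipschitz with a square-integrable constant, and almost surely differentiable at $\theta$ with gradient $\psi$. Suppose that $Em_t=Em_\theta-\frac12(t-\theta)'A(t-\theta)+o(\|t-\theta\|^2)$ with $A$ positive definite. If $\hat\theta$ is consistent and maximizes $\mathbb P_nm_t$ over the neighborhood up to $o_P(n^{-1})$, then $n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_iA^{-1}\psi_i+o_P(1)$.

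**Proof of Theorem 1.** Let $\chi(z,\tilde x)$ be the covariate vector with index $z$ and last $p-1$ coordinates $\tilde x$. It is linear in $(z,\tilde x)$, and $\partial\chi/\partial z=e_1/\theta_1$. Write $t=\theta+a$. In Steps 1 and 3 we take $\|a\|\le|\theta_1|/2$, so that $1/2\le t_1/\theta_1\le3/2$.

*Step 1: quadratic expansion.* In (3.2), condition on $(\xi,\tilde X_1,\tilde X_2)$ and fix $k$. Put

$$
y_1=Z_1-s_{k-1},\qquad y_2=Z_2-s_k,\qquad D_k=\chi(s_k,\tilde X_2)-\chi(s_{k-1},\tilde X_1).
$$

Since $\theta'D_k=g_k$ and $X_2-X_1=D_k+(y_2-y_1)e_1/\theta_1$,

$$
t'(X_2-X_1)-g_k=(t_1/\theta_1)(y_2-y_1)+a'D_k .
$$

Up to a null set, the $k$th term of (3.2) therefore equals one exactly when $y_1$ and $y_2$ have opposite signs and $y_2-y_1$ lies between $0$ and $-(\theta_1/t_1)a'D_k$. This region is an isosceles right triangle with its right angle at the origin and area $\frac12(\theta_1/t_1)^2(a'D_k)^2$.

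By (C2), the conditional density of $(y_1,y_2)$ is bounded and is almost surely continuous at the origin. Also $\|D_k\|\le C(g_k+\|\tilde X_1\|+\|\tilde X_2\|)$ and $\sum_kg_k=\eta_K-\eta_1$, so (C1) gives $E\sum_k\|D_k\|^2<\infty$. By dominated convergence,

$$
L(\theta)-L(\theta+a)=\tfrac12E\sum_kp(s_{k-1}\mid\tilde X_1)\,p(s_k\mid\tilde X_2)(a'D_k)^2+o(\|a\|^2)=\tfrac12a'Aa+o(\|a\|^2). \tag{S.1}
$$

*Step 2: identification.* Suppose that $a'Aa=0$. By (C3), there are $s<s^*$ in $\mathcal Z$ such that $a'X$ equals one and the same constant under $P_s$ and $P_{s^*}$. Write $a'X=a_0Z+\tilde a'\tilde X$. The definition of $\mathcal Z$ forces $\tilde a=0$, and then $s\ne s^*$ forces $a_0=0$. Hence $A$ is positive definite.

Together with (S.1) and the monotonicity along rays in Lemma 1, this gives

$$
\inf_{\|t-\theta\|\ge\epsilon}\{L(\theta)-L(t)\}>0\qquad\text{for every }\epsilon>0. \tag{S.2}
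$$

The function $L$ is determined by the law of $O$. By Lemma 1, any value of $\theta$ compatible with that law maximizes $L$, so $\theta$ is identified. The regression of $W_1$ on $X$ identifies $\gamma$, and hence $\beta$.

*Step 3: the projection.* Let a star mark an independent second subject. The function $\bar h_t(O)$ is the conditional expectation, given $O$, of

$$
\begin{aligned}
&\sum_k\delta_kI\{t'(X^*-X)\le-g_k\}-\sum_k\delta_{k-1}I\{t'(X^*-X)\ge g_k\}\\
&\quad+\sum_kI(Z^*>s_k^*)I\{t'(X^*-X)\ge g_k^*\}-\sum_kI(Z^*>s_{k-1}^*)I\{t'(X^*-X)\le-g_k^*\}.
\end{aligned} \tag{S.3}
$$

Fix $(X,\xi,\xi^*,\tilde X^*)$, and let $q$ be one of the signed gaps $\pm g_k$ or $\pm g_k^*$. The corresponding indicator restricts $Z^*$ to a half-line with endpoint

$$
Z+q-(\theta_1/t_1)\,a'\{\chi(Z+q,\tilde X^*)-X\}.
$$

This endpoint is Lipschitz in $t$ with constant $C(|q|+\|\tilde X\|+\|\tilde X^*\|)$. Its gradient at $\theta$ is $X-\chi(Z+q,\tilde X^*)$.

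Because $p$ is bounded, it follows that $E|h_t-h_\theta|\le C\|t-\theta\|$. It also follows that $\bar h_t(O)$ is Lipschitz with constant at most $C\{K(1+\|X\|)+\eta_K-\eta_1\}$. This bound is square-integrable by (C1) and the independence of $K$ and $X$.

Each term of (S.3), integrated over $Z^*$, is the integral of a bounded function over such a half-line. By Lebesgue's theorem, this integral is differentiable in the endpoint almost everywhere, with derivative plus or minus the integrand. At $t=\theta$ the endpoint is $Z+q$, which has a density given $(\xi,\xi^*,\tilde X^*)$. Each term is therefore almost surely differentiable at $\theta$. Fubini's theorem and the Lipschitz bound allow us to differentiate under the remaining expectation.

We have $E\,p(z\mid\tilde X^*)\{x-\chi(z,\tilde X^*)\}=\zeta(x,z)$, so the first line of (S.3) has gradient $\varphi$. For the second line, note that $Z+g_k^*>s_k^*$ is equivalent to $Z>s_{k-1}^*$, and that $Z-g_k^*>s_{k-1}^*$ is equivalent to $Z>s_k^*$. Its gradient is thus

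$$
-E\Big[\sum_k\big\{I(Z>s_{k-1}^*)\zeta(X,Z+g_k^*)+I(Z>s_k^*)\zeta(X,Z-g_k^*)\big\}\,\Big|\,X\Big]=-E(\varphi\mid X).
$$

Since $\nabla L(\theta)=0$ by (S.1), the gradient of $m_t$ at $\theta$ is $\psi$.

*Step 4: entropy.* Each of the two sums in $h_t(o_1,o_2)$ has the form $M_o\{t'(x_2-x_1)\}$, where $M_o$ is a nondecreasing right-continuous step function that does not depend on $t$. For real $y$, the inequality $y<M_o\{t'(x_2-x_1)\}$ is equivalent to $t'(x_2-x_1)\ge J(o,y)$, for some $J(o,y)\in[-\infty,\infty]$ that does not depend on $t$. The subgraphs are therefore inverse images of half-spaces under a fixed map, and they form a VC class. Hence $\{h_t:t\in\mathbb R^p\}$ is Euclidean with envelope $N_1+N_2$, where $N=\sum_k\delta_{k-1}\le K$.

*Step 5: conclusion.* Fact 1 and (S.2) show that $\hat\theta$ is consistent. Let $\tilde\theta$ maximize $\mathbb P_nm_t$ over a small closed ball around $\theta$. The Lipschitz bound gives uniform convergence of $\mathbb P_nm_t$ to $L(t)$ on that ball, so $\tilde\theta$ is also consistent. By Fact 1,

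$$
\mathbb P_nm_{\hat\theta}-\mathbb P_nm_{\tilde\theta}=L_n(\hat\theta)-L_n(\tilde\theta)+o_P(n^{-1})\ge-o_P(n^{-1}).
$$

Fact 2 now gives the expansion of $\hat\theta$. Adding the least squares expansion $n^{1/2}(\hat\gamma-\gamma)=n^{-1/2}\sum_i\omega_i+o_P(1)$ completes the proof. ∎

### S2. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** We have $\sup_t|L_n-L|=o_P(c_n^2)$ and $\hat\theta-\theta=o_P(c_n)$. Hence (S.1) gives $\hat A\to A$ in probability.

For a Euclidean class, the second moment of the supremum of the empirical process is at most a constant times the second moment of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applying this conditionally on $O_i$ gives

$$
E\sup_t|\hat h_i(t)-\bar h_t(O_i)|^2=O(n^{-1})=o(c_n^2).
$$

By Step 3 and dominated convergence,

$$
\sup_{0<\|a\|\le2c_n}\frac{|\bar h_{\theta+a}-\bar h_\theta-a'\psi|}{\|a\|}\to0\quad\text{in }L_2 .
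$$

These two statements give $n^{-1}\sum_i\|\hat\psi_i-\psi_i\|^2=o_P(1)$. Likewise $n^{-1}\sum_i\|\hat\omega_i-\omega_i\|^2=o_P(1)$, because $\hat\gamma-\gamma=O_P(n^{-1/2})$ and $\max_i\|X_i\|=o_P(n^{1/2})$. The law of large numbers finishes the proof. ∎

**Proof of Corollary 1.** The averaged kernel is the conditional expectation of $h_t$, given two clusters, when one member is drawn uniformly from each. Its mean is $L(t)$, and its projection is the cluster average of $\bar h_t$. By Jensen's inequality, the averaged kernels form a Euclidean class whose envelope is the conditional root mean square of $N_1+N_2$. The averaged Lipschitz constant is square-integrable for the same reason. Step 5 therefore applies to the clusters without change. ∎

### S3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Since $\mathcal Z$ is an interval and (C3) fails, almost surely at most one $s_k$ lies in $\mathcal Z$. Let $z^*$ be that threshold if it exists, and a fixed point of $\mathcal Z$ otherwise. Keep the schedule, and replace $\varepsilon$ by $\varepsilon+(1-\lambda)z^*$, which is a function of $\xi$.

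With coefficient $\gamma+\lambda\theta$, the $k$th examination is negative exactly when $z^*+\lambda(Z-z^*)>s_k$. The point $z^*+\lambda(Z-z^*)$ lies in $\mathcal Z$ and is on the same side of $z^*$ as $Z$. It is therefore on the same side of every $s_k$ as $Z$, and all the $\delta_k$ are unchanged. ∎

**Proof of Theorem 3.** Let $f$ and $F$ be the density and distribution function of $\varepsilon$, and put $\ell=\tau/8$. After translating $X$ and absorbing constants into the error, we may assume that $\sup|Z|<\ell$. Then $|\lambda Z|<\ell$ for $\lambda$ near 1. Below, $o(1)$ refers to $\lambda\to1$ and is uniform in all other arguments.

The idea is to regard a random schedule as a flow from $-\infty$ to $\infty$. We adjust the flow so that the brackets have the required law, and then restore its balance by changes that the brackets cannot detect.

A *cell* is a pair $u<v$ in $\{-\infty\}\cup[0,\tau]\cup\{\infty\}$ other than $(-\infty,\infty)$. The cells of a schedule are the consecutive pairs in $(-\infty,W_1,\ldots,W_K,\infty)$. Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus unit masses at $\pm\infty$. For a function $H$ on cells, extended by zero, put

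$$
(\operatorname{div}H)(w)=\int H(w,v)\,\nu(dv)-\int H(u,w)\,\nu(du),\qquad w\in[0,\tau].
$$

The cells of the Poisson schedule have an intensity $G(u,v)$ with respect to $\nu\otimes\nu$ that is bounded away from zero and infinity. Each examination ends one cell and starts another, so $\operatorname{div}G=0$.

*Step 1: reduction.* We shall construct a function $H(e;u,v)$ such that

$$
H(e;u,v)=\{1+o(1)\}f(e)G(u,v),\qquad \operatorname{div}H(e;\cdot)=0, \tag{S.4}
$$

$$
\int_{u-y}^{v-y}H(e;u,v)\,de=G(u,v)\{F(v-y/\lambda)-F(u-y/\lambda)\},\qquad |y|<\ell. \tag{S.5}
$$

We first show that this suffices. Put $n_e(u)=\int H(e;u,v)\,\nu(dv)$. Give $(\varepsilon,W_1)$ the density $H(e;-\infty,w)$. Generate later examinations as a Markov chain with transition density $H(e;u,v)/n_e(u)$, stopped when it reaches $\infty$. By (S.4), the transition density is bounded and the stopping probability is bounded away from zero. This defines a finite measure $Q_\lambda$ on errors and finite schedules.

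Under $Q_\lambda$, the joint intensity of the error and the examinations solves, for each $e$, the Volterra equation

$$
n(w)=H(e;-\infty,w)+\int_0^wn(u)\,\frac{H(e;u,w)}{n_e(u)}\,du .
$$

The kernel is bounded, so the integrable solution is unique. The function $n_e$ is a solution because $\operatorname{div}H=0$. Hence the joint intensity of the error and the cells is $H$.

Take $y=\lambda z$ in (S.5). The left side is the density of the bracket given $Z=z$ under $(\lambda\beta,Q_\lambda)$, and the right side is the same density under $(\beta,Q)$. Every subject has exactly one bracket, so integration over cells also shows that $Q_\lambda$ has mass one. This proves the theorem when $\pi=0$.

For $\pi>0$, consider the joint density of $\log T=y\in[0,\tau]$ and a bracket $(u,v]$ containing $y$, given $Z=z$. It is $f(y-z)G(u,v)$ under the original law and $H(y-\lambda z;u,v)$ under the new one. The ratio of the first to the second is $1+o(1)$. Under the new law, record the failure exactly with probability $\pi$ times this ratio, which is at most one for $\lambda$ near 1. The exactly recorded failures and their brackets then have the same sub-density under both laws. By subtraction from (S.5), so do the remaining brackets.

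*Step 2: matching the brackets.* For $w\in[0,\tau]$ and $|y|<\ell$, put

$$
a_w(y)=\lambda^{-1}f(w-y/\lambda)-f(w-y),
$$

and set $a_{\pm\infty}=0$. Both $a_w$ and $\partial a_w/\partial w$ are $o(1)$, because $f$ is continuously differentiable. For each cell we construct a function $r_{uv}=o(1)$ that vanishes outside $[-2\ell,\tau+2\ell]$ and satisfies

$$
\int_u^vr_{uv}(e)\,de=0,\qquad r_{uv}(v-y)-r_{uv}(u-y)=a_v(y)-a_u(y)\quad(|y|<\ell), \tag{S.6}
$$

with the convention $r_{uv}(\pm\infty)=0$.

For a finite cell of length $g=v-u$, set $r_{uv}=0$ on $[u,v)$. The second equation in (S.6) then defines $r_{uv}$ recursively, in steps of length $g$, on $[v,v+\ell)$ and on $(u-\ell,u)$. Set it to zero elsewhere. Each value is a sum of at most $\ell/g+1$ increments of size $g\cdot o(1)$, and so is $o(1)$.

For the cell $(u,\infty)$, set $r_{u\infty}(u-y)=a_u(y)$ for $|y|<\ell$. On $[u+\ell,u+2\ell]$, use the constant that makes the integral in (S.6) vanish, and use zero elsewhere. The cell $(-\infty,v)$ is treated symmetrically.

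The function $H_1(e;u,v)=G(u,v)\{f(e)+r_{uv}(e)\}$ satisfies (S.5). Indeed, both sides are absolutely continuous in $y$. By (S.6), they agree at $y=0$ and have the same derivative almost everywhere.

*Step 3: restoring the balance when $|e-w|<\ell$.* For $|y|<\ell$, let $d(w,y)$ be the divergence of $H_1(e;\cdot)$ at $w$, evaluated at $e=w-y$. Then $d=o(1)$. By (S.6) and $\operatorname{div}G=0$,

$$
\int_0^\tau d(w,y)\,dw=\iint G(u,v)\{a_u(y)-a_v(y)\}\,\nu(du)\,\nu(dv)=0 .
$$

Let $q_0$ and $q_1$ be the uniform densities on $[0,\ell]$ and $[7\ell,8\ell]$. Put $\bar d(y)=\int_0^{4\ell}d(w,y)\,dw=-\int_{4\ell}^{8\ell}d(w,y)\,dw$. On finite cells, define

$$
j_y(u,v)=-d(u,y)I(u\le4\ell)\,q_1(v)+q_0(u)\,d(v,y)I(v>4\ell)+\bar d(y)\,q_0(u)q_1(v).
$$

Direct integration gives $\operatorname{div}j_y=-d(\cdot,y)$. Moreover, $j_y=o(1)$, and $j_y$ vanishes unless $v-u\ge3\ell$.

For each finite cell with $v-u\ge3\ell$ and each $|y|<\ell$, add $j_y(u,v)$ to $H_1(e;u,v)$ at both $e=u-y$ and $e=v-y$. These two ranges of $e$ are disjoint. The left side of (S.5) increases by $\int_{-\ell}^{\ell}j_{y'}(u,v)\,dy'$, which does not depend on $y$. Cancel this amount by subtracting a constant on $[u+\ell,v-\ell]$, an interval of length at least $\ell$. The resulting function $H_2$ satisfies (S.5), and its divergence at $w$ vanishes whenever $|e-w|<\ell$.

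*Step 4: restoring the remaining balance.* If $e\le w-\ell$, subtract $\{\operatorname{div}H_2(e;\cdot)\}(w)$ from $H_2(e;w,\infty)$. If $e\ge w+\ell$, add it to $H_2(e;-\infty,w)$. Each change alters the divergence only at $w$, and each lies outside the range of integration in (S.5). The resulting function $H$ satisfies (S.5) and has zero divergence.

All changes made in Steps 2–4 are $o(1)$ and vanish for $e\notin[-2\ell,\tau+2\ell]$. On that interval $f(e)G(u,v)$ is bounded away from zero, so (S.4) holds. ∎

### S4. Proof of Theorem 4

The law of the records determines $F_1(w\mid x)=P(W_1\le w\mid X=x)$ for $w\le\tau$, and this function is the inverse of $\kappa(\cdot,x)$. Hence $\eta_k=F_1(W_k\mid X)$ is known for every recorded examination. Also, $\kappa(\eta,x)\le\tau$ exactly when $\eta\le F_1(\tau\mid x)$, and in that case $\kappa(\eta,x)$ is known.

For two independent subjects and $i=1,2$, define

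$$
J_{ik}(b)=I\{\kappa(\eta_{ik},X_2)-b'X_2\le\kappa(\eta_{i,k-1},X_1)-b'X_1\}\;I\{\kappa(\eta_{ik},X_1)\le\tau,\ \kappa(\eta_{ik},X_2)\le\tau\},
$$

$$
M(b)=E\sum_k\delta_{2k}J_{2k}(b)-E\sum_k\delta_{1,k-1}J_{1k}(b).
$$

Only recorded gaps contribute, so $M$ is finite and is determined by the law of the records.

As in Lemma 1, replace $\xi_1$ and $\xi_2$ by a single $\xi$, and write $J_k$ for the resulting indicator. Put $u_k=\kappa(\eta_{k-1},X_1)-\beta'X_1$ and $v_k=\kappa(\eta_k,X_2)-\beta'X_2$. The same sign argument gives

$$
M(\beta)-M(b)=E\sum_k|I(\varepsilon>v_k)-I(\varepsilon>u_k)|\;|J_k(b)-J_k(\beta)|\ge0. \tag{S.7}
$$

This holds at every parameter value in the model. Any coefficient compatible with the law of the records therefore maximizes $M$, and it remains to show that the maximizer is unique.

Let $b\ne\beta$. Choose a tied pair with $D=(b-\beta)'(x^*-x)\ne0$, and let $(e,a,a^*)$ be the associated interior point. At this point, with $(X_1,X_2)=(x,x^*)$, we have $u_k=v_k=e$. Since $\kappa(\cdot,x^*)$ is continuous and strictly increasing, a small change in $a^*$ places $v_k-u_k$ strictly between $0$ and $D$. A small change in $e$ then places it strictly between $u_k$ and $v_k$.

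The new point is still in the support, and the inequalities involving $\tau$ remain strict. The $k$th term of (S.7) equals one on a neighborhood of this point, and that neighborhood has positive probability. Hence $M(b)<M(\beta)$. ∎

### S5. Proof of Theorem 5

Let $S_i^1(r)$ and $S_i^0(r)$ be the scores that patient $i$ would have under treatment and under control, and let $r_0$ satisfy $\beta\in I_{r_0}$. A gap with $g_k\in I_r$ contributes

$$
I(s_{k-1}<\beta-g_k)-I(s_{k-1}<0) \tag{S.8}
$$

to $S^1(r)-S^0(r)$. A gap with $-g_k\in I_r$ contributes $I(s_k<\beta+g_k)-I(s_k<0)$. For every patient, therefore, $S_i^1(r)\le S_i^0(r)$ when $r>r_0$, and $S_i^1(r)\ge S_i^0(r)$ when $r<r_0$.

*Part (a).* We use the argument of Caughey et al. (2023) for bounded null hypotheses. Let $r>r_0$. For any other assignment $X^*$,

$$
\sum_i(X_i^*-X_i)S_i(r)\ \ge\ \sum_i(X_i^*-X_i)S_i^0(r).
$$

Indeed, the terms on the two sides differ only when $X_i=1$ and $X_i^*=0$, and then $-S_i^1(r)\ge-S_i^0(r)$. Hence $p_r^+$ is at least the permutation $p$-value computed from the fixed scores $S_i^0(r)$. It follows that $P(p_r^+\le x)\le x$ for all $x\ge0$.

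The same argument applies to $p_r^-$ for $r<r_0$. Since $\sum_{l\ge1}l^{-3/2}<3$, the probability that $r_0$ violates (4.1) is at most $\alpha$.

*Part (b).* Condition on the assignment. Consider $r=r_0-l$ with $2\le l\le c_0/b_n$, where $c_0>0$ is a small constant. If $g_k\in I_r$, then $\beta-g_k\ge(l-1)b_n$. By (S.8) and the density lower bound in (C4),

$$
EG_r=\frac n2E\{S^1(r)-S^0(r)\}\ge c\,l\,nb_n^2=c\,l\,n^{1/3}.
$$

The scores are bounded and are nonzero with probability at most $Cb_n$. Hence the variance of $G_r$, and the mean and variance of $\sum_iS_i(r)^2$, are all at most $Cn^{2/3}$. Chebyshev's inequality gives

$$
P(G_r<c\,l\,n^{1/3}/2)\le C/l^2,\qquad P\Big\{\sum_iS_i(r)^2>2Cn^{2/3}\Big\}=O(n^{-2/3}).
$$

The permutation distribution of $G_r$ has mean zero and variance at most $2\sum_iS_i(r)^2$. Outside the two events above, Chebyshev's inequality for this distribution gives $p_r^+\le C_1/l^2$. Summing over $l$, we find that with probability at least $1-C/M-O(n^{-1/3})$,

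$$
p^+_{r_0-l}\le C_1/l^2\qquad\text{for all }M\le l\le c_0/b_n. \tag{S.9}
$$

For large $n$, any bin $I_{r_0-d}$ that meets $[-\bar\beta,\bar\beta]$ has $d\le3\bar\beta/b_n$. Take $l=\lfloor c_1d\rfloor$ with $c_1=\min\{1/2,\,c_0/(3\bar\beta)\}$. There is a $d_0$, depending on $M$ and $\alpha$ but not on $n$, such that $d\ge d_0$ implies $l\ge M$ and $C_1/l^2\le\alpha/(6d^{3/2})$. On the event (S.9), the bin $r_0-d$ then violates (4.1) at offset $d-l$.

Bins to the right of $r_0$ are excluded in the same way, using $p_r^-$. The diameter of $\mathcal C_n$ is thus at most $2d_0b_n$ with probability at least $1-C/M-o(1)$. Since $M$ is arbitrary, part (b) follows.

*Part (c).* Put $\beta^*=\beta+\epsilon$ with $\epsilon=cn^{-1/3}$ and $c\le\bar\beta-\beta$. Call a schedule *exceptional* if some difference $W_l-W_k$ lies in $[\beta,\beta^*]$. By (C4), this has probability at most $C\epsilon$.

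For any other schedule, the $2K$ points $W_k$ and $W_l-\beta$ are distinct, and they are ordered in the same way as the points $W_k$ and $W_l-\beta^*$. Linear interpolation gives an increasing bijection $\phi$ of $\mathbb R$, depending measurably on the schedule, with

$$
\phi(W_k)=W_k,\qquad\phi(W_k-\beta)=W_k-\beta^*\qquad(k=1,\ldots,K).
$$

Define $Q^*$ by keeping the schedule and replacing $\varepsilon$ by $\phi(\varepsilon)$. For exceptional schedules, leave $\varepsilon$ unchanged.

Under $(\beta,Q)$ and $(\beta^*,Q^*)$, all examination results coincide, except for treated patients with exceptional schedules. Given such a schedule, the two laws of $\log T$ differ by a shift of $\epsilon$. Their squared Hellinger distance is at most $C\epsilon^2$, by the bound on the Fisher information.

The squared Hellinger distance between the laws of one patient's schedule and results is therefore at most $C\epsilon^3$. For the whole sample, the total variation distance is at most $(Cn\epsilon^3)^{1/2}=(Cc^3)^{1/2}$, which is at most $\alpha$ for small $c$.

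Under $(\beta,Q)$, a valid confidence set then contains $\beta$ with probability at least $1-\alpha$, and contains $\beta^*$ with probability at least $1-2\alpha$. It contains both with probability at least $1-3\alpha$. ∎

## References

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *Journal of the Royal Statistical Society, Series B* **85**, 1471–1491.

Chen, S. (2002). Rank estimation of transformation models. *Econometrica* **70**, 1683–1697.

Chiou, S. H., Xu, G., Yan, J. and Huang, C.-Y. (2018). Semiparametric estimation of the accelerated mean model with panel count data under informative examination times. *Biometrics* **74**, 944–953.

Choi, T., Choi, S. and Bandyopadhyay, D. (2025). Rank-based inference for the accelerated failure time model with partially interval-censored data. arXiv:2503.11268.

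Gao, F., Zeng, D. and Lin, D. Y. (2017). Semiparametric estimation of the accelerated failure time model with partly interval-censored data. *Biometrics* **73**, 1161–1168.

Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *The Annals of Statistics* **46**, 1415–1444.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics* **35**, 303–316.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* **77**, 1481–1512.

Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* **29**, 905–919.

Lin, D. Y., Robins, J. M. and Wei, L. J. (1996). Comparing two failure time distributions in the presence of dependent censoring. *Biometrika* **83**, 381–393.

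Lou, Y., Sun, J. and Wang, P. (n.d.). Semiparametric cure regression models with informative case K interval-censored failure time data. *Statistica Sinica*, doi:10.5705/ss.202022.0343.

Ma, L., Hu, T. and Sun, J. (2015). Sieve maximum likelihood regression analysis of dependent current status data. *Biometrika* **102**, 731–738.

Peng, L. and Fine, J. P. (2006). Rank estimation of accelerated lifetime models with dependent censoring. *Journal of the American Statistical Association* **101**, 1085–1093.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61**, 123–137.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *The Annals of Statistics* **22**, 439–459.

Tian, L. and Cai, T. (2006). On the accelerated failure time model for current status and interval censored data. *Biometrika* **93**, 329–342.

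van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, P., Zhao, H. and Sun, J. (2016). Regression analysis of case K interval-censored failure time data in the presence of informative censoring. *Biometrics* **72**, 1103–1112.

Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Zhang, Z., Sun, L., Sun, J. and Finkelstein, D. M. (2007). Regression analysis of failure time data with informative interval censoring. *Statistics in Medicine* **26**, 2533–2546.
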